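# A recursive AZ algorithm for bivariate Fourier least squares, in almost linear time for almost every degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized least squares approximation by bivariate trigonometric polynomials. The $M$ sample points and their weights are arbitrary, and the basis may be multiplied by a fixed number of arbitrary functions. The samples are held fixed while the number $n\le m$ of frequencies per direction varies. Put $N=m^2$, and suppose that the relative regularization parameter, the tolerance and the failure probability are at least $\exp(-m^{o(1)})$. We give a randomized algorithm that solves the problem in $(M+N)N^{o(1)}$ exact arithmetic operations for all but a vanishing fraction of the degrees $n$. Each remaining degree costs at most $(M+N^{3/2})N^{o(1)}$ operations. The method is a recursive AZ algorithm that constructs its own incomplete inverse $Z$. It applies to the sections of any positive definite two-level Toeplitz matrix with condition number $\exp(m^{o(1)})$. The main estimate bounds the ranks in the recursion by increments of a log-determinant, which telescope when summed over the degree.

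**AMS subject classifications.** 65F20, 65F08, 15B05, 65T40, 68W20

## 1. Introduction

Approximation in a frame leads to least squares problems $Ax\approx b$ that are severely ill-conditioned, but whose regularized solutions are accurate [1]. The AZ algorithm of Coppé, Huybrechs, Matthysen and Webb [5] solves them quickly, given a matrix $Z$ for which $A-AZ^*A$ has small numerical rank. Its examples include Fourier extension, weighted sums of bases, and least squares with highly skewed weights. In each case $Z$ is derived by hand, and the rank limits the speed. For planar Fourier extension the rank grows with the boundary of the domain. For weighted sums it is left open in [5], and for skewed weights it is traded against accuracy.

In one variable there are nearly linear algorithms for Fourier extension [12, 13] and for nonuniform samples [19]. In two variables, with $N$ unknowns, Fourier extension by the AZ algorithm costs $O(N^2\log^2N)$ operations, and more if the boundary is fractal [14]. Enrichment by a few extra functions is treated in [9]. For general sample points, the fastest method we know is the direct solver of Li and Liu [10], with a setup cost of $O(M\log^2N+N^{3/2}\log^3N)$ at fixed accuracy. Local continuation methods [4, 21] are fast, but they do not minimize the global residual.

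The normal equations are two-level Toeplitz, and the standard tools for such matrices also fall short of linear cost. The displacement rank is of order $\sqrt N$, so the solvers of [3] are superlinear. Circulant-like preconditioners do not in general give a proper cluster of eigenvalues [16].

We show that for almost every degree the exponent is $1$, with no geometric hypothesis. Fix any points and weights in the plane, and let $N=m^2$. Apart from fast transforms of the data, the regularized problem with $n\times n$ frequencies costs $N^{1+o(1)}$ operations on average over $n\le m$ (Theorem 5.1). This holds in exact arithmetic, with high probability, whenever the logarithms of the reciprocal regularization parameter, tolerance and failure probability are $N^{o(1)}$. Each degree is solved separately, in exactly the prescribed space. For an individual exceptional degree we prove only the bound $N^{3/2+o(1)}$. In dimension $d\ge3$ the underlying Toeplitz solver has average cost $N^{3-4/d+o(1)}$, which is not linear.

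The argument has two parts. First, polynomials whose frequencies avoid the two edges of the frequency box in one direction can be localized in that direction. This produces much smaller Toeplitz problems, whose solvers define $Z$. Second, $Z$ fails only on corner frequencies and on small principal angles between two such polynomial spaces. The number of small angles is bounded by an increment of a monotone function of the box, so it cannot be large for many degrees.

Several ingredients are known. The localization combines subspace correction [20] with polyphase filter banks [18]. The low-rank correction follows randomized range finding and preconditioning [7, 8]. The relation between determinants, principal angles and Gaussian mutual information goes back to Gelfand and Yaglom [6]. Finding a good scale by telescoping entropies is familiar from, for example, [17]. Related determinant formulas for shift-invariant subspaces of the Hardy space of the bidisk appear in [11, 22]. Our contribution is the averaged rank bound (Theorem 3.2) and a recursion that turns it into a fast solver.

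The algorithm and the choice of $Z$ are given in §2. We bound the rank in §3, and treat the low-rank solver and the total cost in §4. In §5 we return to Fourier extension, weighted sums of bases and weighted least squares. Open points are collected in §6.

## 2. The recursive AZ algorithm

Fix $d\ge2$ and $q\ge1$. The letter $C$ and all implied constants depend only on $d$ and $q$. We count exact arithmetic operations, and give unit cost to elementary functions and random choices.

For $\mathbf n=(n_1,\dots,n_d)$, write $[\mathbf n]=\prod_i\{0,\dots,n_i-1\}$ and $|\mathbf n|=\prod_i n_i$. Let $\mathcal P_{\mathbf n}$ be the space of polynomials $u(z)=\sum_{k\in[\mathbf n]}u_kz^k$ with $u_k\in\mathbb C^q$. We identify $u$ with its coefficient vector. The Euclidean norm $\|u\|$ is then the $L^2$ norm on the torus $z_i=e^{\mathrm i\theta_i}$, with normalized measure.

A *Toeplitz matrix of size* $\mathbf m$ is a matrix $T=(t_{k-l})_{k,l\in[\mathbf m]}$ with $q\times q$ blocks. Its *section* $T_{\mathbf n}$ is the principal submatrix on $[\mathbf n]$, and $T_n$ means $T_{(n,\dots,n)}$. For positive definite $T$ we write $\langle u,v\rangle_T=v^*Tu$.

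The input is a section of a Toeplitz matrix of size $(m,\dots,m)$, $m\ge2$, with $I\preceq T\preceq\kappa I$. Given a failure probability $\delta\in(0,\frac12)$, set

$$
L=\log\frac{3m\kappa}{\delta},\qquad K=\Big\lceil \exp\sqrt{\log m\,\log L}\,\Big\rceil,\qquad \Gamma=KL. \tag{2.1}
$$

If $\log(\kappa/\delta)=m^{o(1)}$, then $\Gamma=m^{o(1)}$.

The integers $a=O(KL)$ and $s=O(L)$ and the sparse matrices $E_{i,t}$ below are defined in §§2.1–2.2. The sketch and the test are defined in §4.1. All parameters stay fixed throughout the recursion.

> **Algorithm 1** (The recursive AZ algorithm)
>
> **Input:** a positive definite Toeplitz matrix $T$ of size $\mathbf n$
>
> **Output:** a procedure that multiplies by a Hermitian matrix $X\approx T^{-1}$
>
> 1. For each $i$ with $n_i>a$ and each $0\le t<2K$, apply Algorithm 1 to $T^{i,t}=E_{i,t}^*TE_{i,t}$. Call the result $X_{i,t}$.
> 2. Set $B=\frac1{12d}\sum_{i,t}E_{i,t}X_{i,t}E_{i,t}^*$ and $Z=\sum_{j=0}^{s-1}(I-BT)^jB$.
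> 3. For $R=1,2,4,\dots$, draw a sparse sketch $S$ for rank $R$ and set
> $$Y=(I-ZT)S,\qquad X=Z+Y\big(Y^*TY+\tfrac1{64}I\big)^{-1}Y^*.$$
> Return the first $X$ that passes the test.

The matrices $B$, $Z$, $Y$ and $X$ are never formed. In step 3 we store only $S$ and the small inverse. The two terms of $X$ correspond to the two steps of the AZ algorithm. We add them, rather than compose them, so that $X$ is Hermitian.

**Theorem 2.1.** *Let $T$ be a Toeplitz matrix of size $(m,\dots,m)$ with $I\preceq T\preceq\kappa I$. There are numbers $\mathcal W(1),\dots,\mathcal W(m)$, depending only on $T,\kappa,\delta$, with*

$$
\frac1m\sum_{n=1}^m\mathcal W(n)\le\Gamma^Cm^{3d-4},\qquad \max_n\mathcal W(n)\le\Gamma^Cm^{3d-3},
$$

*and the following property. For each $n\le m$, with probability at least $1-\delta$, Algorithm 1 applied to $T_n$ stops within $\mathcal W(n)$ operations and returns $X$ with*

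$$
\tfrac16T_n^{-1}\preceq X\preceq 2T_n^{-1}. \tag{2.2}
$$

*A multiplication by this $X$ costs at most $\Gamma^Cm^{2d-2}$ operations.*

*Remark 2.2.* Let $d=2$ and $N=m^2$. By Markov's inequality, $\mathcal W(n)\le\lambda\Gamma^CN$ for all but $m/\lambda$ values of $n$, for any $\lambda\ge1$. Taking $\lambda=\Gamma$ leaves out a vanishing fraction. By (2.2), each step of the iteration $x\leftarrow x+\frac12X(b-T_nx)$ reduces the error in the $T_n$-norm by a factor $11/12$. We do not assume that $T$ has a positive symbol, or any regularity.

The theorem is proved in §4.2.

### 2.1. Splitting into smaller Toeplitz problems

Put

$$
\kappa_*=m^d\kappa,\qquad \tau=\big(20d\,(2m)^dK^3\kappa_*\big)^{-1},\qquad h=2\pi/K .
$$

For the rest of §2, $T$ is any Toeplitz matrix of size $\mathbf n$ with all $n_i\le m$ and $I\preceq T\preceq\kappa_*I$.

Consider the kernel

$$
\rho(\theta)=c\left(\frac{\sin 4K\theta}{8K\sin(\theta/2)}\right)^{2p},
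$$

where $c$ is chosen so that $\rho$ has mean one. It is a nonnegative trigonometric polynomial of degree at most $D=8Kp$. Its Fourier coefficients have modulus at most one, so $c=\rho(0)\le2D+1$. For $h/8\le|\theta|\le\pi$ the quotient has modulus at most $\frac12$. We can therefore fix $p=O(L)$ such that $\rho\le\tau$ on that set.

For $0\le t<2K$, let $\varphi_t$ and $\chi_t$ be the convolutions of $\rho$ with the indicators of the arcs of length $h/2$ and $h$, respectively, centred at $th/2$. They have degree at most $D$ and values in $[0,1]$. The arcs tile the circle, so

$$
\sum_t\varphi_t=1,\qquad \sum_{j=0}^{K-1}\chi_t(\theta+jh)=1. \tag{2.3}
$$

Within distance $3h/8$ of the centre we have $\chi_t\ge1-\tau$, and beyond that distance $\varphi_t\le\tau$. Together with (2.3), this gives

$$
\varphi_t(1-\chi_t)\le\tau,\qquad \chi_t(\theta)\varphi_t(\theta+jh)\le\tau\quad(0<j<K). \tag{2.4}
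$$

Beyond distance $5h/8$ we have $\chi_t\le\tau$. Hence

$$
\chi_t\chi_{t'}\le\tau\quad\text{if $t$ and $t'$ are at distance at least $3$ modulo $2K$.} \tag{2.5}
$$

Set $a=4D$ and $\psi(n)=\lceil(n-2D)/K\rceil$. For $n>a$ we have $1\le\psi(n)\le n/K$. If $n_i>a$, let $\mathbf n'$ be $\mathbf n$ with $n_i$ replaced by $\psi(n_i)$, and define $E_{i,t}:\mathcal P_{\mathbf n'}\to\mathcal P_{\mathbf n}$ by

$$
(E_{i,t}u)(z)=K\,z_i^D\,\chi_t(\theta_i)\,u(z_1,\dots,z_i^K,\dots,z_d).
$$

The exponents of $z_i$ on the right lie between $0$ and $2D+K(\psi(n_i)-1)<n_i$, as required.

**Lemma 2.3.** *The matrix $T^{i,t}$ is Toeplitz of size $\mathbf n'$, and $I\preceq T^{i,t}\preceq K\|T\|_2I$. Replacing $T$ by a section whose $i$th side exceeds $a$ replaces $T^{i,t}$ by one of its sections.*

*Proof.* The images of the monomials under $E_{i,t}$ are shifts of one filter, which does not depend on $\mathbf n$. This gives the Toeplitz structure and the last statement. Averaging over the translations $\theta_i\mapsto\theta_i+jh$ gives

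$$
\|E_{i,t}u\|^2=K\int\sum_j\chi_t(\theta_i+jh)^2\,|u(\dots,z_i^K,\dots)|^2 .
$$

By (2.3), the sum over $j$ lies in $[1/K,1]$. Thus $\|u\|^2\le\|E_{i,t}u\|^2\le K\|u\|^2$. ∎

Let $V_i\subset\mathcal P_{\mathbf n}$ consist of the polynomials with exponents in

$$
\Lambda_i=\{k\in[\mathbf n]:\ a/2\le k_i<n_i-a/2\}.
$$

In particular, $V_i=\{0\}$ if $n_i\le a$. Let $P_i$ and $\Pi_{i,t}$ be the $T$-orthogonal projections onto $V_i$ and onto the range of $E_{i,t}$. Inequalities between these operators refer to the $T$-inner product.

**Lemma 2.4 (Localization).** *If $n_i>a$, then*

$$
\sum_t\Pi_{i,t}\preceq6I,\qquad P_i\preceq3\sum_t\Pi_{i,t}+\frac1{50d}I .
$$

*Proof.* We drop the index $i$ from $E_{i,t}$ and $\Pi_{i,t}$. Let $\sigma(z)=\sum_kt_kz^k$, summed over all $k$ with $|k_l|<n_l$ for every $l$. Then

$$
\langle u,v\rangle_T=\int v^*\sigma u\quad(u,v\in\mathcal P_{\mathbf n}),\qquad \|\sigma\|_\infty\le(2m)^d\kappa_*. \tag{2.6}
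$$

The function $\sigma$ need not be positive.

For the first inequality, take any $u_t=E_tp_t$. By Lemma 2.3, $\|p_t\|\le\|u_t\|_T$. If $t,t'$ are as in (2.5), then

$$
|\langle u_t,u_{t'}\rangle_T|\le K^2\tau\|\sigma\|_\infty\|p_t\|\|p_{t'}\|\le\frac1{2K}\|u_t\|_T\|u_{t'}\|_T .
$$

For each $t$ there are at most five other values of $t'$, counting $t$ itself. Hence $\|\sum_tu_t\|_T^2\le6\sum_t\|u_t\|_T^2$. Choosing $u_t=\Pi_tv$ and applying Cauchy–Schwarz to $\sum_t\|\Pi_tv\|_T^2=\langle\sum_tu_t,v\rangle_T$ proves the claim.

For the second inequality, let $u\in V_i$. By the Fejér–Riesz theorem, $1-\sum_t\varphi_t^2=|g|^2$ for a trigonometric polynomial $g(\theta_i)$ with exponents in $[-D,D]$. The polynomials $gu$ and $\varphi_tu$ all lie in $\mathcal P_{\mathbf n}$. So (2.6) gives

$$
\sum_t\|\varphi_tu\|_T^2=\|u\|_T^2-\|gu\|_T^2\le\|u\|_T^2 . \tag{2.7}
$$

The exponents of $z_i$ in $w_t=z_i^{-D}\varphi_tu$ lie in $[0,n_i-2D)$. Keeping those divisible by $K$ defines $p_t\in\mathcal P_{\mathbf n'}$ with

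$$
p_t(\dots,z_i^K,\dots)=\frac1K\sum_{j=0}^{K-1}w_t(\theta+jh\mathbf e_i).
$$

In $E_tp_t$, the term $j=0$ is $\chi_t\varphi_tu$. By (2.4), it differs from $\varphi_tu$ by at most $\tau\|u\|$ in norm, and every other term has norm at most $\tau\|u\|$. Therefore

$$
\sum_t\|E_tp_t-\varphi_tu\|_T\le\xi\|u\|_T,\qquad \xi=2K^2\tau\sqrt{\kappa_*}\le\frac1{10d}.
$$

With (2.3) and (2.7), it follows that

$$
\Big\|u-\sum_tE_tp_t\Big\|_T\le\xi\|u\|_T,\qquad \sum_t\|E_tp_t\|_T^2\le(1+\xi)^2\|u\|_T^2 .
$$

Now take $u=P_iv$. Since $\|u\|_T^2=\langle u,v\rangle_T$ and $\langle E_tp_t,v\rangle_T=\langle E_tp_t,\Pi_tv\rangle_T$, we obtain

$$
\|P_iv\|_T\le(1+\xi)\Big(\sum_t\|\Pi_tv\|_T^2\Big)^{1/2}+\xi\|v\|_T .
$$

Squaring completes the proof, because $2(1+\xi)^2\le3$ and $2\xi^2\le1/(50d)$. ∎

### 2.2. Choosing the matrix $Z$

Define

$$
r(\mathbf n)=\#\{\text{eigenvalues of }P_1+\dots+P_d\text{ on }\mathcal P_{\mathbf n}\text{ that are less than }\tfrac12\},
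$$

counted with multiplicity. Put $\zeta=(32\sqrt{qm^d\kappa_*})^{-1}$, and fix $s=O(L)$ with $(1-\frac1{450d})^s\le\zeta$.

**Lemma 2.5.** *Suppose that every $X_{i,t}$ satisfies (2.2) with respect to $T^{i,t}$. Then*

$$
T-TZT=T^{1/2}\Phi T^{1/2},
$$

*where $0\preceq\Phi\preceq I$ and $\Phi$ has at most $r(\mathbf n)$ eigenvalues larger than $\zeta$.*

*Proof.* We have $\Pi_{i,t}=E_{i,t}(T^{i,t})^{-1}E_{i,t}^*T$. By Lemma 2.4,

$$
\frac1{216d}\Big(\sum_iP_i-\frac1{50}I\Big)\preceq\frac1{72d}\sum_{i,t}\Pi_{i,t}\preceq BT\preceq\frac1{6d}\sum_{i,t}\Pi_{i,t}\preceq I .
$$

So the spectrum of $BT$ lies in $[0,1]$, and all but $r(\mathbf n)$ eigenvalues are at least $1/(450d)$. Summing the geometric series in step 2 gives $\Phi=(I-T^{1/2}BT^{1/2})^s$. ∎

Thus $Z$ is an incomplete inverse of $T$. Measured relative to $T$, the numerical rank of $T-TZT$ is at most $r(\mathbf n)$.

## 3. The numerical rank of $T-TZT$

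In this section $T$ is a Toeplitz matrix of any size $\mathbf m$ with $I\preceq T\preceq\kappa I$, and $r(\mathbf n)$ refers to its section $T_{\mathbf n}$. For $\Lambda\subset[\mathbf m]$, let $T_\Lambda$ be the principal submatrix on $\Lambda$, and let $V(\Lambda)$ be the space of polynomials with exponents in $\Lambda$. Define

$$
H(\Lambda)=\log\det(\kappa T_\Lambda^{-1}),\qquad H(\emptyset)=0 .
$$

Because $T$ is Toeplitz, $H$ is unchanged by translating $\Lambda$ within $[\mathbf m]$. Every Schur complement of a principal submatrix of $T$ lies between $I$ and $\kappa I$. Hence

$$
0\le H(\Lambda')-H(\Lambda)\le q\,\#(\Lambda'\setminus\Lambda)\log\kappa\qquad(\Lambda\subset\Lambda'). \tag{3.1}
$$

The following is a form of the classical formula in [6].

**Lemma 3.1.** *For $\Lambda,\Lambda'\subset[\mathbf m]$, the number*

$$
\mathcal I(\Lambda,\Lambda')=H(\Lambda\cup\Lambda')+H(\Lambda\cap\Lambda')-H(\Lambda)-H(\Lambda')
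$$

*is nonnegative. On $V(\Lambda\cup\Lambda')$, the sum of the $T$-orthogonal projections onto $V(\Lambda)$ and $V(\Lambda')$ has at most $4\mathcal I(\Lambda,\Lambda')$ eigenvalues below $\frac12$.*

*Proof.* Project the monomials indexed by $\Lambda\setminus\Lambda'$ and by $\Lambda'\setminus\Lambda$ onto the $T$-orthogonal complement of $V(\Lambda\cap\Lambda')$. Their Gram matrix is the Schur complement of $T_{\Lambda\cap\Lambda'}$ in $T_{\Lambda\cup\Lambda'}$. After orthonormalizing each of the two families, it takes the form

$$
G=\begin{pmatrix}I&G_{12}\\G_{12}^*&I\end{pmatrix}.
$$

Let $c_j<1$ be the singular values of $G_{12}$. The determinant formula for Schur complements gives

$$
e^{-\mathcal I}=\det G=\prod_j(1-c_j^2).
$$

On $V(\Lambda\cap\Lambda')$ the sum of the projections equals $2I$. On the orthogonal complement of that space in $V(\Lambda\cup\Lambda')$, it has the same eigenvalues as $G$, namely $1\pm c_j$ and possibly $1$. Each $c_j>\frac12$ contributes more than $\log\frac43>\frac14$ to $\mathcal I$. ∎

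**Theorem 3.2 (Average rank).** *For every $\mathbf n\le\mathbf m$,*

$$
r(\mathbf n)\le qa\,|\mathbf n|/\max_in_i. \tag{3.2}
$$

*If $\mathbf n^{(1)}\le\dots\le\mathbf n^{(p)}\le\mathbf m$ coordinatewise, and the first coordinates of the $\mathbf n^{(j)}$ are strictly increasing, then*

$$
\sum_{j=1}^pr(\mathbf n^{(j)})\le qa^2(1+4\log\kappa)\,\frac{|\mathbf m|}{m_2}. \tag{3.3}
$$

*Remark 3.3.* In two dimensions, (3.2) allows a rank proportional to the side of the box. By (3.3), the total over all $m$ square sections is only $O(a^2m(1+\log\kappa))$. The average rank therefore has no power of $m$ in it.

*Proof.* Since $\sum_lP_l\succeq P_i$, the number $r(\mathbf n)$ is at most the codimension of $V_i$. This proves (3.2). It also shows that

$$
r(\mathbf n)\le qa^2n_3\cdots n_d\qquad\text{if }\min(n_1,n_2)\le a. \tag{3.4}
$$

If $n_1,n_2>a$, then $V_1+V_2$ has codimension $qa^2n_3\cdots n_d$. Lemma 3.1 gives

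$$
r(\mathbf n)\le qa^2n_3\cdots n_d+4\mathcal I(\Lambda_1,\Lambda_2). \tag{3.5}
$$

For $n_2>a$ define

$$
F(\mathbf n)=H([\mathbf n])-H([\mathbf n-a\mathbf e_2]).
$$

By (3.1), $0\le F\le qa\log\kappa\cdot|\mathbf m|/m_2$.

We claim that $F$ is nondecreasing in every coordinate. Let $\Theta_{\mathbf n}=\{k\in[\mathbf n]:k_2\ge a\}$, which is a translate of $[\mathbf n-a\mathbf e_2]$. If $\mathbf n\le\mathbf n'$, then $[\mathbf n]\cap\Theta_{\mathbf n'}=\Theta_{\mathbf n}$. Using (3.1) and then $\mathcal I([\mathbf n],\Theta_{\mathbf n'})\ge0$, we find

$$
F(\mathbf n')\ge H([\mathbf n]\cup\Theta_{\mathbf n'})-H(\Theta_{\mathbf n'})\ge H([\mathbf n])-H(\Theta_{\mathbf n})=F(\mathbf n).
$$

Next, $\Lambda_1$, $\Lambda_2$ and $\Lambda_1\cap\Lambda_2$ are translates of $[\mathbf n-a\mathbf e_1]$, $[\mathbf n-a\mathbf e_2]$ and $[\mathbf n-a\mathbf e_1-a\mathbf e_2]$. Also $H(\Lambda_1\cup\Lambda_2)\le H([\mathbf n])$. Therefore

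$$
\mathcal I(\Lambda_1,\Lambda_2)\le F(\mathbf n)-F(\mathbf n-a\mathbf e_1). \tag{3.6}
$$

The indices $j$ for which the first two coordinates of $\mathbf n^{(j)}$ exceed $a$ form a final segment of the sequence. Sum (3.6) over that segment. When $j-a$ also belongs to it, we have $\mathbf n^{(j-a)}\le\mathbf n^{(j)}-a\mathbf e_1$, and hence

$$
F(\mathbf n^{(j)}-a\mathbf e_1)\ge F(\mathbf n^{(j-a)}).
$$

Otherwise we use $F\ge0$. The sum telescopes in each residue class modulo $a$, so it is at most $a\max F$. Finally, since $p\le m_1$, the terms $qa^2n_3\cdots n_d$ in (3.4) and (3.5) sum to at most $qa^2|\mathbf m|/m_2$. ∎

## 4. A fast randomized solver for the low-rank part

### 4.1. The sketch and the test

We use the following subspace embedding.

**Proposition 4.1** (Nelson and Nguyen [15]). *Let $N,R\ge1$ and $0<\delta'<\frac12$, and put $\ell=\log(2R/\delta')$. There is a random matrix $S\in\mathbb R^{N\times k}$ with $k=O(R\ell^{C})$, whose rows have unit norm and $O(\ell^C)$ nonzero entries, with the following property. For each fixed subspace of dimension at most $R$, with probability at least $1-\delta'$, we have $\|S^*x\|\ge\frac12\|x\|$ for all $x$ in that subspace. The matrix can be generated in $O(N\ell^C)$ operations.*

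Complex subspaces are covered by applying the real statement to the span of the real and imaginary parts. We take $\delta'=\delta m^{-C}$ with $C$ sufficiently large, so that $\log(1/\delta')=O(L)$.

In the next two lemmas, $T$ is as in §2.1 and has order $N=q|\mathbf n|$. We assume the hypothesis of Lemma 2.5.

**Lemma 4.2.** *The matrix $X$ in step 3 always satisfies $0\preceq X\preceq2T^{-1}$. If $R\ge r(\mathbf n)$, then $X\succeq\frac13T^{-1}$ with probability at least $1-\delta'$.*

*Proof.* Put $W=T^{1/2}Y=\Phi T^{1/2}S$. Then

$$
T^{1/2}XT^{1/2}=I-\Phi+Q,\qquad Q=W\big(W^*W+\tfrac1{64}I\big)^{-1}W^*.
$$

Since $0\preceq Q\preceq I$, the first statement follows. For the second we use the identity

$$
\|v\|^2-v^*Qv=\min_y\big\{\|v-Wy\|^2+\tfrac1{64}\|y\|^2\big\}. \tag{4.1}
$$

Let the columns of $U$ be orthonormal eigenvectors of $\Phi$ for the eigenvalues above $\zeta$. There are at most $R$ of them. Apply Proposition 4.1 to the range of $T^{1/2}U$. Since $T\succeq I$, with probability at least $1-\delta'$ the matrix $U^*T^{1/2}S$ has a right inverse of norm at most $2$.

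Write $v=v_1+v_2$, where $v_1$ is the component of $v$ for the eigenvalues of $\Phi$ in $[\frac12,1]$. There is then a vector $y$ with

$$
\Phi UU^*T^{1/2}Sy=v_1,\qquad \|y\|\le4\|v_1\|.
$$

Because $\|S\|_2\le\sqrt N$, we have $Wy=v_1+f$ with

$$
\|f\|\le\zeta\sqrt{\kappa_*N}\,\|y\|\le\tfrac18\|v_1\|.
$$

Insert this $y$ in (4.1), and use $\|v_2-f\|^2\le\frac98\|v_2\|^2+9\|f\|^2$. The result is

$$
v^*Qv\ge\tfrac{39}{64}\|v_1\|^2-\tfrac18\|v_2\|^2 .
$$

Adding $v^*(I-\Phi)v\ge\frac12\|v_2\|^2$ gives $T^{1/2}XT^{1/2}\succeq\frac38I$. ∎

The algorithm does not know $r(\mathbf n)$, so it doubles $R$ and tests the result. Fix $\ell=O(L)$ with $(11/10)^\ell>N\sqrt{\kappa_*}$. Draw $\lceil\log_2(1/\delta')\rceil$ independent vectors $g$ of random signs. We say that $X$ *passes the test* if each of them satisfies

$$
\|(I-\tfrac12XT)^\ell g\|_T\le(5/6)^\ell\|g\|_T .
$$

**Lemma 4.3.** *If $X\succeq\frac13T^{-1}$, then $X$ passes the test. If $X\not\succeq\frac16T^{-1}$, then it passes with probability at most $\delta'$.*

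*Proof.* The operator $I-\frac12XT$ is self-adjoint in the $T$-inner product, with spectrum in $[0,1]$. In the first case its spectrum lies in $[0,\frac56]$, so the test is passed.

In the second case it has an eigenvector $v$ with $\|v\|_T=1$ and eigenvalue above $11/12$. Since $\|Tv\|\ge1$, some entry of $Tv$ has modulus at least $N^{-1/2}$. Conditioning on the other signs shows that $|\langle g,v\rangle_T|\ge N^{-1/2}$ with probability at least $\frac12$. For such a $g$,

$$
\|(I-\tfrac12XT)^\ell g\|_T\ge(11/12)^\ell N^{-1/2}>(5/6)^\ell\sqrt{\kappa_*N}\ge(5/6)^\ell\|g\|_T. \qquad∎
$$

### 4.2. Computational cost of the recursion

*Proof of Theorem 2.1.* Label each node $\nu$ of the recursion by the sequence of pairs $(i,t)$ that leads to it. Let $j_i$ count the occurrences of direction $i$, and let $|\nu|=\sum_ij_i$ be the depth. If the root is $T_n$, the matrix at $\nu$ has sides

$$
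\psi^{j_i}(n)\le mK^{-j_i},
$$

where $\psi^j$ denotes the $j$th iterate. Denote its order by $N_\nu$ and its value of $r$ by $r_\nu(n)$.

Every side is at least one, so $j_i\le j_*=\lfloor\log m/\log K\rfloor$. The choice (2.1) ensures that

$$
L^{j_*}\le K. \tag{4.2}
$$

Consequently a factor $L^C$ at each level accumulates to at most $\Gamma^C$. By Lemma 2.3, every matrix in the tree lies between $I$ and $K^{dj_*}\kappa I\preceq\kappa_*I$, as was assumed in §2.1.

Each node has at most $2dK$ children, and each child is smaller by a factor of at least $K$. Hence the tree has $m^{O(1)}$ nodes, and

$$
\sum_\nu K^{-|\nu|}\le\Gamma^C,\qquad \sum_{\mu\text{ in the subtree of }\nu}N_\mu\le\Gamma^CN_\nu. \tag{4.3}
$$

*Correctness.* Apply Lemmas 4.2 and 4.3 from the leaves upwards, and take a union bound over nodes and rounds. With probability at least $1-\delta$, every node returns a matrix satisfying (2.2), no later than the first round with $R\ge r_\nu(n)$. We work on this event. The sketch at $\nu$ then has

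$$
k_\nu\le L^C(1+r_\nu(n))
$$

columns. Put $\gamma=2-2/d\ge1$. By (3.2), $k_\nu^2\le\Gamma^CN_\nu^\gamma$.

*Cost at one node.* There are three contributions.

1. Forming the children costs $\Gamma^CN_\nu$ operations. So does applying all of the $E_{i,t}$, their adjoints and $T$, using filters of length $O(D)$ and the FFT.
2. One multiplication by $X$ calls each child's solver $O(s)$ times, and uses $\Gamma^CN_\nu+O(k_\nu^2)$ further operations. By (4.2) and (4.3), its total cost is at most $\Gamma^CN_\nu^\gamma$. At the root, this is the multiplication bound in the theorem.
3. Step 3 has $O(L)$ rounds. Each forms $Y^*TY$ column by column, inverts a matrix of order at most $k_\nu$, and runs the test. The total is at most $\Gamma^C(1+r_\nu(n))N_\nu^\gamma$.

Since $N_\nu^\gamma\le(qm^d)^\gamma K^{-|\nu|}$, we may take

$$
\mathcal W(n)=\Gamma^Cm^{2d-2}\sum_\nu K^{-|\nu|}\big(1+r_\nu(n)\big). \tag{4.4}
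$$

The sum runs over the nodes present for this $n$. The bound on $\max_n\mathcal W(n)$ follows from (3.2) and (4.3).

*Averaging over $n$.* Fix a label $\nu$. If it occurs for some $n$, then it occurs for $m$. By Lemma 2.3, the matrices at $\nu$ for the different values of $n$ are all sections of the one obtained for $n=m$.

Renumber the directions so that $j_1$ is smallest. Each side $\psi^{j_i}(n)$ is then a nondecreasing function of the first side $\psi^{j_1}(n)$. The distinct sizes therefore form a sequence to which (3.3) applies, with $\kappa_*$ in place of $\kappa$. Each size comes from at most $K^{j_1}$ values of $n$, and the first side is at most $mK^{-j_1}$. Thus

$$
\sum_nr_\nu(n)\le K^{j_1}\cdot qa^2(1+4\log\kappa_*)\cdot mK^{-j_1}\cdot m^{d-2}\le\Gamma^Cm^{d-1}.
$$

Summing (4.4) over $n$ and using (4.3) gives $\sum_n\mathcal W(n)\le\Gamma^Cm^{3d-3}$, as claimed. ∎

*Remark 4.4.* Fast matrix multiplication is not needed for $d=2$, but it helps for $d\ge3$. Suppose that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations, with $2<\omega\le3$. Form all columns of $Y^*TY$ together. A dense product at a descendant $\mu$ of $\nu$ then costs $O(k_\nu k_\mu^{\omega-1}+k_\mu^\omega)$. Each node has at most $dj_*$ ancestors, so the proof above goes through for the setup cost with

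$$
\gamma=\max\{1,(1-1/d)(\omega-1)\}.
$$

The average setup cost becomes $\Gamma^Cm^{d\gamma+d-2}$. For $d=3$ and the known exponents $\omega\le5/2$, this is $\Gamma^CN^{4/3}$ with $N=m^3$.

## 5. Least squares approximation in the plane

Let $d=2$. Take arbitrary points $x_1,\dots,x_M\in[0,2\pi)^2$ and arbitrary vectors $w_1,\dots,w_M\in\mathbb C^q$. For $u\in\mathcal P_{(n,n)}$ define

$$
(A_nu)_l=\sum_{k\in[(n,n)]}w_l^{\mathsf T}u_k\,e^{\mathrm ik\cdot x_l},\qquad J(u)=\|b-A_nu\|^2+\varepsilon^2\|u\|^2 .
$$

Centring the frequencies only multiplies the entries of $b$ by unimodular numbers. We scale the problem so that $\|A_m\|_2\le1$. This can be done using $\|A_m\|_{\mathrm F}=m(\sum_l\|w_l\|^2)^{1/2}$.

**Theorem 5.1.** *Let $\|A_m\|_2\le1$ and $\varepsilon,\eta,\delta\in(0,\frac12)$. Define $L$ and $\Gamma$ by (2.1) with $\kappa=3/(\varepsilon\eta)^2$. There are numbers $\mathcal W(n)$, independent of $b$, with*

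$$
\frac1m\sum_{n=1}^m\mathcal W(n)\le\Gamma^Cm^2,\qquad \max_n\mathcal W(n)\le\Gamma^Cm^3,
$$

*and the following property. For each $n\le m$, with probability at least $1-\delta$, one can construct in $L^CM+\mathcal W(n)$ operations a procedure that applies a matrix $Z_n^*$ in $L^CM+\Gamma^Cm^2$ operations, such that*

$$
\|A_n-A_nZ_n^*A_n\|_2\le\varepsilon,\qquad \|Z_n\|_2\le1/\varepsilon,
$$

*and*

$$
J(Z_n^*b)\le(1+\eta)\min_uJ(u)\qquad\text{for every }b\in\mathbb C^M .
$$

*Remark 5.2.* In particular, $x=Z_n^*b$ satisfies

$$
\max\{\|b-A_nx\|,\ \varepsilon\|x\|\}\le\sqrt{1+\eta}\;\inf_v\{\|b-A_nv\|+\varepsilon\|v\|\}.
$$

Up to the factor $\sqrt{1+\eta}$, this is the residual bound for the truncated SVD in [5, Lemma 3.3]. The transforms of the data can also be shared between degrees. Replacing $\delta$ by $\delta/m$, we can solve for all degrees $n\le m$ in $L^CM+\Gamma^Cm^3$ operations in total. The solutions themselves contain $\Theta(m^3)$ numbers.

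*Proof.* The matrix $T=I+\varepsilon^{-2}A_m^*A_m$ is Toeplitz, with blocks

$$
t_k=\delta_{k,0}I+\varepsilon^{-2}\sum_l\overline{w_l}\,w_l^{\mathsf T}e^{-\mathrm ik\cdot x_l}.
$$

Put $\eta_1=c\eta\varepsilon^3$ for a small constant $c$. We use the nonuniform FFT based on Taylor expansion [2]. Round each $x_l$ to a point $x_l'$ of a uniform grid with $8m$ points per side. Then $|k\cdot(x_l-x_l')|<1$ whenever $|k_1|,|k_2|<m$. Truncating the Taylor series of $e^{\mathrm ik\cdot(x_l-x_l')}$ at order $O(L)$ reduces each sum to $O(L^2)$ FFTs.

In $L^C(M+m^2)$ operations, this produces a Hermitian Toeplitz matrix $\tilde T$ with $\|\tilde T-T\|_2\le\eta_1$. At the same cost we can apply $\tilde A_n^*$, where $\|\tilde A_n-A_n\|_2\le\eta_1$. The matrix $\tilde T$ does not depend on $n$, and $I\preceq2\tilde T\preceq\kappa I$.

Apply Theorem 2.1 to $2\tilde T$. Then $O(L)$ steps of the iteration in Remark 2.2, started from zero, give a linear map $G$ with $\|G-\tilde T_n^{-1}\|_2\le\eta_1$. Define

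$$
Z_n^*=\varepsilon^{-2}G\tilde A_n^*,\qquad \hat Z^*=\varepsilon^{-2}T_n^{-1}A_n^*=(A_n^*A_n+\varepsilon^2I)^{-1}A_n^*.
$$

For $c$ small enough, $\|Z_n-\hat Z\|_2\le C\varepsilon^{-2}\eta_1\le\eta\varepsilon/4$. The SVD of $A_n$ shows that

$$
\|A_n-A_n\hat Z^*A_n\|_2\le\varepsilon/2,\qquad \|\hat Z\|_2\le1/(2\varepsilon).
$$

The two norm bounds follow. Finally, $\hat Z^*b$ minimizes $J$, and

$$
\min J=\varepsilon^2b^*(A_nA_n^*+\varepsilon^2I)^{-1}b\ge\tfrac12\varepsilon^2\|b\|^2 .
$$

Therefore

$$
J(Z_n^*b)-\min J=\big\|(A_n^*A_n+\varepsilon^2I)^{1/2}(Z_n-\hat Z)^*b\big\|^2\le\tfrac18\eta^2\varepsilon^2\|b\|^2\le\eta\min J. \qquad∎
$$

### 5.1. Fourier extension

Take $q=1$ and equal weights, and let the $x_l$ be the points of a fixed grid that lie in a domain $\Omega$. This is the problem of [5, §4]. No property of $\Omega$ enters Theorem 5.1. The boundary may be fractal, the samples may have any pattern of holes, and the grid may be replaced by scattered points. The samples must stay fixed while $n$ varies.

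### 5.2. Weighted linear combinations of bases

For the frame $f_1\Phi\cup\dots\cup f_q\Phi$ of [5, §5], with $\Phi$ the Fourier basis, take $w_l=(f_1(x_l),\dots,f_q(x_l))$. The functions $f_j$ may be singular, and they may vanish simultaneously. No dual frame is needed.

The same holds when $\Phi$ is the orthonormal tensor Chebyshev basis of degree at most $p$ in each variable. Write a sample point as $(\cos\theta_1,\cos\theta_2)$, and replace it by the four points $(\pm\theta_1,\pm\theta_2)$, with multipliers and data halved. Use centred frequencies with $n=2p+1$.

The functional $J$ is convex and invariant under the four reflections. Averaging the computed solution over them therefore does not increase $J$. On polynomials that are even in both variables, $J$ is exactly the Chebyshev least squares functional. Restricting to odd $n$ changes the bound on the average cost only by a constant factor.

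### 5.3. Weighted least squares approximation

Row weights are absorbed in $w_l$ and $b_l$. Suppose that a lower bound $\sigma>0$ for the smallest singular value of $A_m$ is known, and choose $\varepsilon=\eta\sigma$. If $x_0$ is the unregularized solution at degree $n$, the SVD and the proof above give

$$
\|A_n(Z_n^*b-x_0)\|\le(\eta^2+\eta\varepsilon/4)\|b\|\le\eta\|b\| .
$$

In the setting of [5, §7] the unweighted columns are orthonormal, so we may take $\sigma$ to be the ratio of the smallest weight to the largest. The cost depends on this ratio only through its logarithm. No weights are discarded, however many of them are small.

## 6. Concluding remarks

For planar Fourier and Chebyshev problems with fixed samples, the matrix $Z$ of the AZ algorithm can be computed automatically. For almost every degree this takes almost linear time. The proof uses only positivity, shift invariance and the logarithm of the condition number, which is why the points, weights and multipliers can be arbitrary.

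We have not proved almost linear cost at every prescribed degree, and the exceptional degrees depend on the data. In dimension $d\ge3$, Theorem 3.2 uses only two directions at a time. An estimate involving all $d$ directions could lower the exponents in Theorem 2.1.

All results concern exact arithmetic. The dense matrices that the algorithm inverts have condition numbers polynomial in $m\kappa$, but we have not analysed rounding errors or implemented the method. The factor $\Gamma^C$ is large, and we make no claim about speed at practical problem sizes.
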